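\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title[Asymptotic Log-Det Rank Minimization via a Single Inequality]
{Asymptotic Log-Det Rank Minimization\\ via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
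Kr\"amer proved that if global minimizers $X_\gamma$ of
$\log\det(XX^T+\gamma I)$ on an affine set converge as $\gamma\searrow0$, then
their limit has the least possible rank $r$, that it has the least product of
nonzero singular values among the feasible matrices of that rank, and that
$\sigma_{r+1}(X_\gamma)^2\in\mathcal O(\gamma)$. We read all three assertions
off one inequality. The proof takes a few lines and uses only the continuity of
singular values. It applies to every closed constraint set and gives the rate
$o(\gamma)$. We also give a short account of the accompanying local theorem on
iteratively reweighted least squares (IRLS-$0$), and delimit both results by
counterexamples.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cL:\R^{n\times m}\to\R^\ell$ be linear and let $y$ lie in its image. In
affine rank minimization (ARM), one asks for a solution of $\cL(X)=y$ whose rank
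equals
\begin{equation}\label{eq:arm}
 r:=\min_{X\in D}\rank(X),\qquad D:=\cL^{-1}(y).
\end{equation}
Since the rank is discontinuous, it is commonly replaced by a smooth function
that depends on a parameter. This note concerns the theorem that justifies this
replacement for the log-det function.

\subsection{Approaches to ARM by smooth surrogates}

The log-det heuristic goes back to Fazel, Hindi and Boyd \cite{FHB}, and the
form used here was studied by Mohan and Fazel \cite{MF}. For other surrogates,
Zhao \cite{Zhao} showed that accumulation points of minimizers have minimal
rank, while Rinaldi, Schoen and Sciandrone \cite{RSS} treated concave surrogates
for the cardinality of vectors. That the rank governs the leading, logarithmic
term of a log-det objective is a familiar observation, used for instance by Xin
and Wipf \cite{XW}.

\subsection{Asymptotic minimization}\label{sec:asm}

Let $\sigma_1(X)\ge\sigma_2(X)\ge\ldots$ denote the singular values of $X$,
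continued by zeros, and set
\begin{equation}\label{eq:f}
 f_\gamma(X):=\log\det(XX^T+\gamma I)=\log\prod_{i=1}^n(\sigma_i(X)^2+\gamma).
\end{equation}
Multiplying out the product shows that
\begin{equation}\label{eq:coercive}
 \gamma^n+\gamma^{n-1}\|X\|_F^2\le\exp f_\gamma(X),
\end{equation}
so for $\gamma>0$ the function $f_\gamma$ attains its minimum on $D$.
Kr\"amer's global convergence theorem \cite[Theorem~2.4]{K1}, which is
Theorem~\ref{thm:global} below, describes the limits of these minimizers as
$\gamma\searrow0$.

Two arguments for it appear in \cite{K1}. The first expands $\exp f_\gamma$ in
powers of $\gamma$, identifies the coefficients as sums of squared minors by the
Cauchy--Binet formula, and applies a lemma on recursively nested sets of
minimizers \cite[Sections 2.1--2.3 and Appendix~A]{K1}. The tensor version
\cite[Theorem~2.4]{K2} is obtained in the same way.

The second argument \cite[Appendix~A]{K1} is the closest predecessor of ours. It
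compares the minimizers with a matrix of rank $r$, splits the product in
\eqref{eq:f} after $r$ factors, and reaches a contradiction through a
perturbation estimate near the limit. However, it discards all factors with
$i>r$. It therefore bounds the product $\sigma_1\cdots\sigma_r$ at the limit,
but yields neither the rank of the limit nor the rate. The rank does not follow
from that bound: on $D=\{\diag(t,2-t)\mid t\in\R\}$, the identity has a smaller
$\sigma_1$ than both matrices of rank $r=1$.

We take the comparison and the splitting from that argument. Our observation is
that if one more factor is kept, the resulting inequality contains the entire
theorem. The expansion into minors, the nested minimization and the perturbation
estimate are then unnecessary. What remains follows the pattern of the classical
convergence proof for penalty methods \cite{FM}, with $\sigma_{r+1}^2/\gamma$ in
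the role of the penalty.

All numbered references and comparisons concern the preprints \cite{K1,K2}. We
have not compared our arguments with the text of the later journal article
\cite{K3}. As its abstract announces a discussion of divergent minimizers, we
claim no priority for our examples.

\subsection{Iteratively reweighted least squares (IRLS-0)}

In practice, $f_\gamma$ is decreased by a sequence of weighted least squares
problems while $\gamma$ is lowered. The local convergence theorem
\cite[Theorem~3.9]{K1} builds on \cite{FRW,MF} and is proved with an augmented
function of both the iterate and the weight. We use the tangent inequality for
$\log\det$ instead. This is a known device: it underlies the linearization in
\cite{FHB}, and corresponding majorizations are used for other objectives in
\cite{LLY,KMS}. The telescoping of squared steps is as in \cite{DDFG,FRW,MF}.

\subsection{Contributions and organization}

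\begin{itemize}
\item Section~\ref{sec:conv} contains the main contribution, a short proof of
the global convergence theorem at full strength. It depends on nothing but
definition \eqref{eq:f}.
\item Section~\ref{sec:deg} shows that the convergence hypothesis of that
theorem cannot simply be omitted, even if the ARM problem has a unique solution.
\item Section~\ref{sec:irls} is a supplement on the local theorem. We prove it
with two modifications, and show by examples that the unmodified assertions
fail.
\end{itemize}

\section{Global behavior}\label{sec:global}

In this section, $D$ may be any nonempty closed subset of $\R^{n\times m}$, the
case of ARM being $D=\cL^{-1}(y)$. With $r=\min_{X\in D}\rank(X)$, we write
\[
 \pi(X):=\prod_{i=1}^r\sigma_i(X).
\]
This function is continuous, and it is positive on $D$ by the definition of $r$.
Empty products equal $1$, so that $r=0$ and $r=n$ need no separate treatment.

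\subsection{Convergence of global minimizers}\label{sec:conv}

The limit $\gamma\searrow0$ may be taken over all $\gamma>0$ or along a
sequence.

\begin{theorem}[{cf.\ \cite[Theorem~2.4]{K1}}]\label{thm:global}
Let $X_\gamma$ be global minimizers of $f_\gamma$ on $D$ that converge to
$X^\ast$ as $\gamma\searrow0$. Then
\begin{equation}\label{eq:claim}
 X^\ast\in\argmin_{Y\in D,\ \rank(Y)=r}\pi(Y),
\end{equation}
and $\sigma_{r+1}(X_\gamma)^2\in o(\gamma)\subset\mathcal O(\gamma)$. In
particular, if the minimizer $X_r$ in \eqref{eq:claim} is unique, for instance
because $D$ contains only one matrix of rank $r$, then $X_\gamma\to X_r$.
\end{theorem}

\begin{proof}
Let $Y\in D$ have rank $r$. After division by $\gamma^{n-r}$, the inequality
$\exp f_\gamma(X_\gamma)\le\exp f_\gamma(Y)$ reads
\begin{equation}\label{eq:compare}
 \prod_{i=1}^r\big(\sigma_i(X_\gamma)^2+\gamma\big)
 \prod_{i=r+1}^n\Big(1+\frac{\sigma_i(X_\gamma)^2}{\gamma}\Big)
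 \le\prod_{i=1}^r\big(\sigma_i(Y)^2+\gamma\big).
\end{equation}
The left side is at least
$\pi(X_\gamma)^2\,(1+\sigma_{r+1}(X_\gamma)^2/\gamma)$, and the right side tends
to $\pi(Y)^2$. Since $X^\ast\in D$, we have $\pi(X_\gamma)\to\pi(X^\ast)>0$.
Hence
\begin{equation}\label{eq:key}
 1+\limsup_{\gamma\searrow0}\frac{\sigma_{r+1}(X_\gamma)^2}{\gamma}
 \ \le\ \frac{\pi(Y)^2}{\pi(X^\ast)^2}.
\end{equation}
The right side of \eqref{eq:key} is finite, so $\sigma_{r+1}(X^\ast)=0$ and
$X^\ast$ has rank $r$. The left side is at least $1$, so
$\pi(X^\ast)\le\pi(Y)$. We may now choose $Y=X^\ast$, which shows that the limit
superior is $0$.
\end{proof}

\begin{remark}
The sum-of-ranks theorem \cite[Theorem~2.4]{K2} is a special case. Map a tensor
to the block diagonal matrix whose blocks are the chosen matricizations. This
map is linear, so the image of an affine set is closed. Ranks and log-det
functions add over the blocks, and products of nonzero singular values multiply.
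If a block of $X^\ast$ has rank $\rho$, then singular value number $\rho+1$ of
the same block of $X_\gamma$ tends to zero. It is thus eventually not among the
$r$ largest of $X_\gamma$, and is bounded by $\sigma_{r+1}(X_\gamma)$. This
gives the rate for each block.
\end{remark}

\subsection{Degenerate ARM problems}\label{sec:deg}

As in \cite{K1}, Theorem~\ref{thm:global} assumes that the minimizers converge.
For its last assertion, boundedness is enough, and this is automatic unless the
problem is degenerate in the sense of \cite[Section~1.6]{K1}.

\begin{corollary}
Suppose that the minimizer $X_r$ in \eqref{eq:claim} is unique. Then global
minimizers $X_\gamma$ that remain bounded as $\gamma\searrow0$ converge to
$X_r$. They remain bounded whenever $r\ge1$ and
$c:=\inf_{X\in D}\sigma_r(X)>0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:global}, the only possible accumulation point is $X_r$.
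Further, $\sigma_1(X_\gamma)\,c^{r-1}\le\pi(X_\gamma)$, which is bounded by
\eqref{eq:compare}.
\end{proof}

Uniqueness alone does not imply convergence.

\begin{example}\label{ex:diverge}
For $a,b\in\R$, let
\[
 H(a,b):=\begin{pmatrix}a&1&b\\1&b&0\end{pmatrix}.
\]
The determinant of $H(a,b)H(a,b)^T+\gamma I$ is
\begin{equation}\label{eq:h}
 h_\gamma(a,b)=(ab-1)^2+b^2+b^4+\gamma(a^2+2b^2+2)+\gamma^2.
\end{equation}
Since $h_0$ has no zeros, $H(a,b)$ always has rank $2$. Let
$D\subset\R^{9\times14}$ be the affine plane of block diagonal matrices with
four blocks $H(a,b)$ and one $1\times2$ block $(a\ \ b)$. The rank is $8$ for
$a=b=0$ and $9$ otherwise, so the ARM problem has exactly one solution. On $D$,
\[
 \exp f_\gamma=h_\gamma(a,b)^4\,(a^2+b^2+\gamma).
\]
On each bounded subset this is at least a positive constant times $\gamma$,
whereas at $(a,b)=(\gamma^{-1/4},\gamma^{1/4})$ it is
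$\mathcal O(\gamma^{3/2})$. Therefore $\|X_\gamma\|_F\to\infty$ for every choice
of global minimizers.
\end{example}

\section{Log-det iteratively reweighted least squares}\label{sec:irls}

Let now $D=\cL^{-1}(y)$ and $n\le m$. Besides $f^{(1)}_\gamma:=f_\gamma$, we
consider the complementary function
\begin{equation}\label{eq:f2}
 f^{(2)}_\gamma(X):=\log\det(X^TX+\gamma I)=f_\gamma(X)+\log\gamma^{m-n},
\end{equation}
with $\log0=-\infty$ and $0^0=1$. Where the respective inverses exist,
\begin{equation}\label{eq:grad}
 \tfrac12\nabla f_\gamma(X)=(XX^T+\gamma I)^{-1}X=X(X^TX+\gamma I)^{-1}.
\end{equation}
The set $\cS_\gamma$ of stationary points consists of those $X\in D$ at which
$f_\gamma$ is finite and $\nabla f_\gamma(X)$ is orthogonal to $\ker\cL$.

\subsection{Descent with complementary weights}

IRLS-$0$ is determined by $X^{(0)}\in D$, parameters
$\gamma_0\ge\gamma_1\ge\ldots\ge0$ and choices $s_i\in\{1,2\}$. In step $i$, one
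forms from $X=X^{(i)}$ the weight and the scalar product
\begin{align*}
 W_i&:=(XX^T+\gamma_iI)^{-1},&\langle A,B\rangle_i&:=\langle W_iA,B\rangle_F
 &&\text{if }s_i=1,\\
 W_i&:=(X^TX+\gamma_iI)^{-1},&\langle A,B\rangle_i&:=\langle AW_i,B\rangle_F
 &&\text{if }s_i=2.
\end{align*}
The next iterate $X^{(i+1)}$ is the element of $D$ of least norm $\|\cdot\|_i$.
The value $\gamma_i=0$ is admitted provided that $W_i$ exists. We write
$\Delta_i:=X^{(i)}-X^{(i+1)}$ and $\varphi_i:=f_{\gamma_i}(X^{(i)})$.

\begin{lemma}[cf.\ \cite{FRW,MF,K1}]\label{lem:step}
For all $i\ge0$ and $K\in\ker\cL$,
\begin{gather}
 \tfrac12\langle\nabla f_{\gamma_i}(X^{(i)}),K\rangle_F
 =\langle\Delta_i,K\rangle_i,\label{eq:stat}\\
 \frac{\|\Delta_i\|_F^2}{\sigma_1(X^{(i)})^2+\gamma_i}\le\|\Delta_i\|_i^2
 \le\varphi_i-f_{\gamma_i}(X^{(i+1)})\le\varphi_i-\varphi_{i+1}.
 \label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
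As the element of least norm, $X^{(i+1)}$ satisfies
$\langle X^{(i+1)},K\rangle_i=0$. Together with \eqref{eq:grad}, this gives
\eqref{eq:stat}. For positive definite $A$ and $B$, the bound $\log t\le t-1$ on
the eigenvalues of $A^{-1/2}BA^{-1/2}$ yields
\[
 \log\det B-\log\det A\le\trace\big(A^{-1}(B-A)\big).
\]
Take $A=W_i^{-1}$, and let $B$ be the same expression with $X^{(i+1)}$ in place
of $X^{(i)}$. The constant in \eqref{eq:f2} cancels, so for either value of
$s_i$,
\[
 f_{\gamma_i}(X^{(i+1)})-\varphi_i\le\|X^{(i+1)}\|_i^2-\|X^{(i)}\|_i^2
 =-\|\Delta_i\|_i^2.
\]
The equality is Pythagoras' theorem, as $\Delta_i\in\ker\cL$. The outer
inequalities in \eqref{eq:descent} hold because the least eigenvalue of $W_i$ is
$(\sigma_1(X^{(i)})^2+\gamma_i)^{-1}$ and because $f_\gamma$ increases with
$\gamma$.
\end{proof}

\subsection{Local convergence and stationary points}

\begin{theorem}[{cf.\ \cite[Theorem~3.9]{K1}}]\label{thm:local}
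Let $X^{(i)}$ be the iterates of IRLS-$0$ and let
$\gamma^\ast:=\lim_{i\to\infty}\gamma_i$.
\begin{enumerate}[label=(\roman*)]
\item Both sequences $f^{(s)}_{\gamma_i}(X^{(i)})$, $s\in\{1,2\}$, are
nonincreasing.
\item If $\gamma^\ast>0$, then these two sequences and the iterates are bounded.
\item Let $X^{(i)}$ and $\varphi_i$ be bounded. Then
$\sum_i\|\Delta_i\|_F^2<\infty$, so $\Delta_i\to0$. All accumulation points of
$X^{(i)}$ lie in $\cS_{\gamma^\ast}$ if $\gamma^\ast>0$. The same holds for
$\gamma^\ast=0$ if $n=m$ or if $s_i=1$ recurs with bounded gaps.
\item Let $\Theta$ be the set of terms of a strictly decreasing null sequence,
and let $0<\inf_i\alpha_i\le\sup_i\alpha_i<\infty$. Put
\[
 \delta_i:=\dist(X^{(i)},\cS_{\gamma_i}),\qquad
 \theta_i:=\max\{z\in\Theta\mid z<\gamma_i\}.
\]
Starting from $\gamma_0=\max\Theta$, choose $\gamma_{i+1}=\theta_i$ if
$\alpha_i\delta_i<\theta_i$, and $\gamma_{i+1}=\gamma_i$ otherwise. Then
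$\gamma^\ast=0$. Along the indices $i_k$ with $\gamma_{i_k+1}<\gamma_{i_k}$,
there are $S_k\in\cS_{\gamma_{i_k}}$ with $\|X^{(i_k)}-S_k\|_F\to0$. In
particular, $\liminf_i\delta_i=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$: Combine \eqref{eq:descent} and \eqref{eq:f2}.

$(ii)$: By \eqref{eq:coercive} and $(i)$, we have
$(\gamma^\ast)^n+(\gamma^\ast)^{n-1}\|X^{(i)}\|_F^2\le e^{\varphi_i}\le
e^{\varphi_0}$. This bounds $X^{(i)}$ and $\varphi_i$, and \eqref{eq:f2} covers
$s=2$.

$(iii)$: Summing \eqref{eq:descent} gives the first claim. The factors of
$e^{\varphi_i}$ in \eqref{eq:f} are bounded above, and their product is bounded
away from zero. Hence $X^{(i)}(X^{(i)})^T+\gamma_iI\succeq cI$ for some $c>0$
and all $i$, so the weights with $s_i=1$ are bounded. If $\gamma^\ast>0$ or
$n=m$, then so are those with $s_i=2$.

Consider a subsequence that converges to $X^\ast$. In the case of bounded gaps,
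shift each index to the next one with $s_i=1$; as $\Delta_i\to0$, the limit is
unchanged. In all three cases, the weights are now bounded along the
subsequence, and the right side of \eqref{eq:stat} tends to zero. Since
$X^\ast(X^\ast)^T+\gamma^\ast I\succeq cI$, the left side tends to
$\frac12\langle\nabla f_{\gamma^\ast}(X^\ast),K\rangle_F$. Thus
$X^\ast\in\cS_{\gamma^\ast}$.

$(iv)$: If $\gamma_i$ were eventually constant, then $\gamma^\ast>0$, and $(ii)$
and $(iii)$ would give $\delta_i\to0$. With $\theta_i>0$ eventually constant,
this would trigger a further decrease. So there are infinitely many decreases,
whence $\gamma^\ast=0$ and $\delta_{i_k}<\theta_{i_k}/\inf_i\alpha_i\to0$.
\end{proof}

\subsection{Counterexamples}

Theorem~\ref{thm:local} asserts less than the wording of
\cite[Theorem~3.9]{K1} in two places. First, \cite{K1} introduces the stationary
sets for $\gamma>0$ but does not exclude $\gamma^\ast=0$ in $(iii)$. Our
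condition for that case covers both conventional and alternating weights, and
some condition is necessary.

\begin{example}
Let $D=\{(1\ \ a)\mid a\in\R\}\subset\R^{1\times2}$, $a_0=1$, $\gamma_i=2^{-i}$
and $s_i=2$ for all $i$. The iterate $X^{(i+1)}$ is a multiple of the first row
$(1+\gamma_i\ \ a_i)$ of $W_i^{-1}$, so $a_{i+1}=a_i/(1+\gamma_i)$. Both
$X^{(i)}$ and $\varphi_i$ are bounded, and $a_i$ converges to
$\prod_{j\ge0}(1+2^{-j})^{-1}>0$. Yet $f_0=\log(1+a^2)$ is stationary only at
$a=0$.
\end{example}

Second, part $(iv)$ is stated in \cite{K1} with $\lim_i\delta_i=0$, while the
proof there gives $\liminf_i\delta_i=0$. The stronger form is false.

\begin{example}
Let $D=\{H(a,b)\mid a,b\in\R\}$ with $H$ as in Example~\ref{ex:diverge}. Choose
$X^{(0)}=H(2,\frac12)$, $\Theta=\{100^{-4^k}\mid k\ge0\}$, $\alpha_i=1$ and any
$s_i$, and write $X^{(i)}=H(a_i,b_i)$. As $h_{\gamma_0}(2,\frac12)<\frac12$,
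\eqref{eq:descent} gives $h_{\gamma_i}(a_{i+1},b_{i+1})<\frac12$ for all $i$. By
\eqref{eq:h},
\begin{equation}\label{eq:iter}
 a_{i+1}b_{i+1}>\tfrac14,\qquad|a_{i+1}|<\gamma_i^{-1/2}.
\end{equation}
The stationary points of $h_t$, $t>0$, solve
\[
 b(ab-1)+ta=0,\qquad a(ab-1)+b+2b^3+2tb=0.
\]
With $u:=b^2+t$, the first equation says $a=b/u$. Subtracting $b$ times the
second from $a$ times the first gives $ta^2=b^2(1+2u)$. Every solution other
than $(0,0)$ therefore satisfies $t=u^2(1+2u)$, so that $u\sim t^{1/2}$ and
$a^2=(u-t)/u^2\sim t^{-1/2}$ as $t\searrow0$.

At each of the infinitely many decreases, $\gamma_{i+1}=\gamma_i^4$. The points
of $\cS_{\gamma_{i+1}}$ other than $H(0,0)$ then have $|a|\sim\gamma_i^{-1}$,
and by \eqref{eq:iter} their distance to $X^{(i+1)}$ tends to infinity.
Moreover, $\|X^{(i+1)}-H(0,0)\|_F^2\ge2a_{i+1}b_{i+1}>\frac12$. Hence
$\limsup_i\delta_i\ge1/\sqrt2$.
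\end{example}

\section{Conclusions and outlook}

The rank of the limit, the minimality of its product of singular values and the
decay of the remaining singular values all follow from \eqref{eq:key}, which
uses neither the affine structure of the constraint nor the algebra of minors.
The inequality does not say when the minimizers of a degenerate problem stay
bounded. By Example~\ref{ex:diverge}, a criterion for this has to involve more
than the uniqueness of the ARM solution.

\end{document}
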